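# Dynamic Regret under Low-Rank Drift: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We re-examine the main theorem of Dam (NeurIPS 2025), which bounds the dynamic regret of SVUCRL in communicating MDPs with low-rank drift. It charges $L_{\max}(B_r+D_{\max}B_p)$ for drift, where $L_{\max}$ is the longest episode length, $B_r,B_p$ are the variation budgets and $D_{\max}$ bounds the diameters. **The theorem is false as stated, so it has no proof at full strength.** We give an instance on which it promises $\widetilde{\mathcal O}(T^{2/3})$ regret and SVUCRL suffers $\Omega(T/\log T)$. We then give a short proof of the corrected bound

$$\widetilde{\mathcal O}\big(DS\sqrt{AT}+TB_r+DTB_p\big),\qquad D=\max\{1,D_{\max}\},$$

for $S$ states, $A$ actions and horizon $T$. It holds for UCRL2 and for SVUCRL with a safeguarded forecast, and needs no structural assumption or knowledge of the budgets. Even under rank-one drift, no learner can keep the $\sqrt T$ term and reduce the coefficient $T$ of $B_p$ by more than logarithmic factors.

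## 1 Introduction

A learner in a drifting environment must balance the noise in recent data against the bias in old data. Dam [5] proposes that low-rank structure in the drift eases this trade-off. Theorem 2 of [5] asserts that, under this structure and with probability at least $1-\delta$, SVUCRL has dynamic regret

$$\widetilde{\mathcal O}\Big(\sqrt{SAT}+D_{\max}S\sqrt{AT}+L_{\max}B_r+D_{\max}L_{\max}B_p+D_{\max}S\sqrt{AB_p}+D_{\max}\delta_BB_p+D_{\max}\sqrt{KT}+\sum_{t=1}^T\varepsilon_{\tau(m(t))}\Big).\tag{1}$$

However, SVUCRL averages over its whole history. Starting a new episode changes its policy but leaves the bias in its estimates. The price of drift therefore depends on the age of the data, which can be $T$ even when all episodes are short.

Once $L_{\max}$ is replaced by $T$, a case split gives a simple proof. If $DB_p>1$, the bound exceeds $T$ and is trivial. If $DB_p\le1$, drift can at most double the usual bound on the span of the optimistic value function, and the stationary argument applies.

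**Our contributions:**

1. **Corrected bound.** We prove (1) with $T$ in place of $L_{\max}$, and without its last four terms, for a class of optimistic learners (Theorem 1, Corollary 1). The proof uses no randomized SVD, robust PCA, variation estimate or shrinkage theory.
2. **Counterexample.** The bound (1) fails for SVUCRL, whatever its windows, forecaster, episode caps and tie-breaking rule (Theorem 2).
3. **Tightness.** Restarting every $L$ steps reduces the drift coefficient to $L$, at a statistical cost of order $T/\sqrt L$. Every learner pays this cost, even when the drift has rank one (Theorem 3).

**Notation** We write $\ell=\log(4SAT/\delta)>1$ and $\operatorname{sp}(h)=\max h-\min h$. The set $\mathbb B(q,\beta)$ consists of the probability vectors within $\ell_1$-distance $\beta$ of $q$. The symbol $\widetilde{\mathcal O}$ suppresses powers of $\ell$.

**Related Work** UCRL2, its telescoping analysis and the hitting-time bound on the span are due to Jaksch et al. [9]; see also Bartlett and Tewari [1].

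The closest upper bound is that of Ortner et al. [11]. They obtain $\widetilde{\mathcal O}(DS\sqrt{AT})+2T(B_r+DB_p)$ against the best $T$-step policy, but widen their confidence sets by the true budgets. Their restarted algorithm accordingly needs the variation in each phase. Cheung et al. [4] use the averaged model and a per-step inequality like ours. They show that unwidened sets may contain only models of large diameter, and obtain a $T^{3/4}$ rate by widening. Their example has $DB_p>1$, so it falls in our trivial case.

Wei and Luo [12] state the $T^{2/3}$ rate using adaptive widening and a multi-scale reduction, one step of which is disputed in [7]. They too analyze their base learner only in nearly stationary environments. Our span estimate is akin to the diameter perturbation bound of Boone [3, Lemma D.7]. What we add on the positive side is that the case split removes the need for widening.

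Our counterexample adapts the hidden-interval argument of Garivier and Moulines [6, Theorem 13], using many equal actions to keep episodes short. Our lower bound uses the block construction of Besbes et al. [2], which Mao et al. [10] applied to drifting transitions. We observe that it can be realized with rank one.

## 2 Problem set-up

**MDP Sequence** A sequence $(r_t,p_t)_{t\le T}$ of communicating MDPs on common state and action sets is fixed in advance. In each, any state can be reached from any other in expected time at most $D_{\max}$.

**Variation Budgets** These are

$$B_r=\sum_{t<T}\max_{s,a}|r_{t+1}(s,a)-r_t(s,a)|,\qquad B_p=\sum_{t<T}\max_{s,a}\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|_1 .$$

**Learning Protocol** In state $s_t$ the learner plays $a_t$, observes a reward in $[0,1]$ with conditional mean $r_t(s_t,a_t)$, and moves to $s_{t+1}\sim p_t(\cdot|s_t,a_t)$. It keeps one policy throughout each episode. Episode $m$ starts at time $\tau(m)$, and $m(t)$ is the episode containing $t$. There are $M$ episodes, $\tau(M+1)=T+1$, and $L_{\max}=\max_m(\tau(m+1)-\tau(m))$. The planning tolerance is $\varepsilon_\tau=\tau^{-1/2}$.

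**Dynamic regret** With $\rho_t^*$ the optimal average reward of $(r_t,p_t)$,

$$\mathrm{DynReg}_T=\sum_{t=1}^T\big(\rho_t^*-r_t(s_t,a_t)\big)\le T .$$

## 3 Structured variation model

The bound (1) is asserted under the following hypothesis.

**Assumption 1** (Low-rank drift [5])**.** There are factors with $|v_k(s,a)|\le1$ and $\|w_k\|_1\le1$ such that

$$p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)=\sum_{k=1}^Ku_k(t)v_k(s,a)w_k+\epsilon_t(s,a,\cdot),\qquad \sum_t\max_{s,a}\|\epsilon_t(s,a,\cdot)\|_1\le\delta_BB_p .$$

The assumption restricts neither the rewards nor the predictability of $u_k(t)$. Theorem 2 exploits the first freedom and Theorem 3 the second. Our upper bounds do not use the assumption.

## 4 A Bellman inequality

One lemma supplies both optimism and control of the span.

**Lemma 1** (Span and gain)**.** Let $(r,p)$ be an MDP with $r\ge0$, diameter at most $D$ and optimal average reward $\rho^*$. If

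$$r(s,a)+p(\cdot|s,a)\cdot h\le h(s)+c\quad\text{for all }(s,a),$$

then $\rho^*\le c$ and $\operatorname{sp}(h)\le Dc$.

## 5 Confidence sets without widening

Let $N_t(s,a)$ count the visits to $(s,a)$ before time $t$, and put $N_t^+=\max\{1,N_t\}$. Let $\widehat r_t,\widehat p_t$ be the empirical reward and transition law of the pair. Let $\bar r_t,\bar p_t$ be the averages of the true $r_i,p_i$ over the same visit times $i$. For an unvisited pair, take $\widehat r_t=0$, $\widehat p_t$ uniform, $\bar r_t=r_1$ and $\bar p_t=p_1$.

By convexity, for every pair and all times $\tau,t$,

$$|\bar r_\tau-r_t|\le B_r,\qquad\|\bar p_\tau-p_t\|_1\le B_p.\tag{2}$$

We use the statistical radii of [5], namely $b_t=\sqrt{2\ell/N_t^+}$ and $\beta_t=\sqrt S\,b_t$.

**Lemma 2** (Concentration)**.** With probability at least $1-3\delta/4$, for all pairs and all $t\le T$,

$$|\widehat r_t-\bar r_t|\le b_t,\qquad\|\widehat p_t-\bar p_t\|_1\le\beta_t .$$

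This locates the error in [5]. Its Appendix G.3 takes the confidence sets built at time $\tau$ to contain $(r_t,p_t)$ for all $t\ge\tau$. Concentration only places the past averages $(\bar r_\tau,\bar p_\tau)$ near the estimates.

## 6 The optimistic algorithm

**Algorithm 1.** At the start $\tau$ of each episode:

1. Set $\tilde r=\widehat r_\tau+b_\tau$.
2. For each pair, choose an $\ell_1$-ball $\mathcal P(s,a)$ and an excess width $x_\tau(s,a)\ge0$ with
$$\mathbb B(\widehat p_\tau,\beta_\tau)\subseteq\mathcal P\subseteq\mathbb B(\widehat p_\tau,\beta_\tau+x_\tau).\tag{3}$$
3. Iterate the operator $(\mathcal Th)(s)=\max_{a,\;q\in\mathcal P(s,a)}\{\tilde r(s,a)+q\cdot h\}$ from $h=0$ until $\operatorname{sp}(\mathcal Th-h)\le\varepsilon_\tau$. With $g=\max(\mathcal Th-h)$, this gives
$$g-\varepsilon_\tau\le\mathcal Th-h\le g.\tag{4}$$
4. Follow a policy attaining the maximum in $\mathcal Th$. End the episode by any rule ensuring, for every pair,
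$$N_{\tau(m+1)}\le3N^+_{\tau(m)}.\tag{5}$$

Step 3 is extended value iteration. It terminates whenever the balls have positive radii and contain a communicating kernel [9, Theorem 7]. This holds here, since each ball contains a strictly positive vector. Our proofs use only (4).

### 6.1 Relation to UCRL2 and SVUCRL

With $x_\tau=0$, Algorithm 1 is UCRL2 with the radii above.

SVUCRL uses the same $\tilde r$ and the ball $\mathbb B(\tilde p_\tau,\beta_\tau+\eta_\tau+\alpha_\tau)$. Here $\tilde p_\tau$ mixes $\widehat p_\tau$ with a forecast, and $\alpha_\tau$ is an approximation radius for which [5] gives no formula. Its special initial radii change nothing, because all actions tie when there are no data.

The widening satisfies $\eta_\tau\le2\beta_\tau\widehat V^{1/2}$, where $\widehat V$ is at most an average of squared $\ell_1$-distances between probability vectors. Hence $\widehat V\le4$ and $\eta_\tau\le4\beta_\tau$. So (3) holds with $x_\tau=4\beta_\tau+2\alpha_\tau$, provided that

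$$\|\tilde p_\tau-\widehat p_\tau\|_1\le\alpha_\tau.\tag{6}$$

By *safeguarded SVUCRL* we mean the version that takes $\alpha_\tau=\beta_\tau$, lowers the weight of the forecast when needed to enforce (6), and plans as in Step 3. It has $x_\tau=6\beta_\tau$.

### 6.2 Episodes

SVUCRL ends episode $m$ after step $t$ if $N_t\ge2N_{\tau(m)}$ for some pair, or if $t-\tau(m)$ reaches a cap $H_m$. Read literally, this test fires at every step while some pair is unvisited. We call the usual version, $N_t\ge2N^+_{\tau(m)}$, the *doubling test*.

**Lemma 3** (Counting)**.** Both versions of the test imply (5), for any caps. Under (5),

$$\sum_{t=1}^T\varepsilon_{\tau(m(t))}\le\sum_{t=1}^TN^+_{\tau(m(t))}(s_t,a_t)^{-1/2}\le2\sqrt{3SAT}.$$

The doubling test ends at most $SA\log_2T$ episodes.

## 7 Regret analysis

We first bound the regret of one step. Put $\Lambda=8D\sqrt\ell$.

**Lemma 4** (Per-step regret)**.** Suppose $DB_p\le1$ and the event of Lemma 2 holds. In an episode starting at $\tau$, we have $\operatorname{sp}(h)\le\Lambda$, and each of its steps $t$ satisfies

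$$\rho_t^*-r_t\le2B_r+\Lambda B_p+\varepsilon_\tau+2b_\tau+\Lambda\big(\beta_\tau+\tfrac12x_\tau\big)+\big[p_t\cdot h-h(s_t)\big],$$

where functions of a pair are evaluated at $(s_t,a_t)$.

The bracket sums to a martingale plus one boundary term per episode, which gives the following result.

**Theorem 1** (Corrected regret bound)**.** With probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{DynReg}_T\le2TB_r+8D\sqrt\ell\,\Big(TB_p+8S\sqrt{AT\ell}+M+\sum_{t=1}^Tx_{\tau(m(t))}(s_t,a_t)\Big).$$

**Corollary 1** (Explicit rates)**.** Run UCRL2 or safeguarded SVUCRL with the doubling test. Each of the following holds with probability at least $1-\delta$.

(a) With no caps, or with caps $H_m\ge\sqrt T$,
$$\mathrm{DynReg}_T=\widetilde{\mathcal O}\big(DS\sqrt{AT}+TB_r+DTB_p\big).$$

(b) With no caps,
$$\mathrm{DynReg}_T=\widetilde{\mathcal O}\big(DS\sqrt{AT}+SA\,L_{\max}(B_r+DB_p)\big).$$

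(c) With no caps, and a restart from scratch every $L\le T$ steps,
$$\mathrm{DynReg}_T=\widetilde{\mathcal O}\big(DS\sqrt A\;T/\sqrt L+LB_r+DLB_p\big).$$

Part (b) recovers (1) up to a factor $SA$ on two terms. Part (c) has drift terms of the form in (1), with $L$ now the length of the learner's memory. If $B=B_r+B_p>0$ is known, the choice $L=\min\{T,\lceil(S\sqrt A\,T/B)^{2/3}\rceil\}$ gives

$$\widetilde{\mathcal O}\big(DS^{2/3}A^{1/3}B^{1/3}T^{2/3}+DS\sqrt{AT}\big).$$

### 7.1 Failure of the published bound

The next theorem concerns SVUCRL as published. It does not assume (6), and it allows either version of the episode test.

**Theorem 2** (Counterexample)**.** Let $S=1$, $A\ge2$ and $T\ge25A\ell$. For every implementation of SVUCRL or of Algorithm 1, there is an instance with noiseless rewards, $B_r\le2$ and $B_p=0$ on which, with probability at least $1/2$,

$$L_{\max}\le\frac{6T}A\qquad\text{and}\qquad\mathrm{DynReg}_T\ge\frac T{200\,\ell}.$$

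This instance satisfies Assumption 1 with $K\le1$ and $\delta_B=0$, and we may take $D_{\max}=1$. Let $T=A^3\to\infty$, with $\delta=1/T$ or any fixed $\delta<1/2$. On the event of the theorem, $\sqrt{AT}=T^{2/3}$ and $L_{\max}B_r\le12T^{2/3}$. The planning term is $O(T^{2/3})$ by Lemma 3.

Thus (1) is $\widetilde{\mathcal O}(T^{2/3})$ while the regret is $\Omega(T/\log T)$, and **(1) is false**. The same instance shows that the factor $A$ in Corollary 1(b) is necessary up to logarithms.

### 7.2 Tightness of the correction

The obstruction persists with fixed rewards, two actions and an arbitrary algorithm.

**Theorem 3** (Rank-one lower bound)**.** Let $T,n\ge1$ be integers. For every learner there is an instance with $S=A=2$, $D_{\max}\le2$ and $B_r=0$, satisfying Assumption 1 with $K=1$ and $\delta_B=0$, such that

$$B_p\le\frac T{2n^{3/2}}\qquad\text{and}\qquad\mathbb E[\mathrm{DynReg}_T]\ge\frac T{16\sqrt n}.$$

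Fix $F\ge0$ and an integer $L\ge1$. Suppose a learner guarantees regret at most $F+LB_p$, with probability $1-1/T$, on all such instances. Its expected regret is then at most $F+LB_p+1$, and taking $n=16L$ gives

$$F\ge\frac T{128\sqrt L}-1.$$

So Corollary 1(c) is optimal in $T$ and $L$ up to logarithms. In particular, $F=\widetilde{\mathcal O}(\sqrt T)$ forces $L\ge T/\operatorname{polylog}T$, as in Corollary 1(a).

For the episodes of length about $\sqrt T$ contemplated in [5], take $n=\lceil T^{2/3}\rceil$. Then $B_p\le1/2$, so (1) predicts $\widetilde{\mathcal O}(\sqrt T)$, whereas the expected regret is $\Omega(T^{2/3})$.

## 8 Discussion

Low rank limits the directions in which the transitions move, but the learner must still track the movement. One unpredictable sign already forces the $T^{2/3}$ rate. A $\sqrt T$ rate at constant variation would need a further hypothesis, such as a predictive model for both the rewards and the weights $u_k(t)$. Without one, restarted UCRL2 already has the best dependence on the horizon.

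# Appendices: Detailed Proofs

We use the Azuma–Hoeffding inequality [8] in the following form. If $Z_1,\dots,Z_n$ are martingale differences, each lying in an interval of length $c$ determined by the past, then for $u>0$,

$$\Pr\Big(\sum_iZ_i\ge u\Big)\le e^{-2u^2/(nc^2)}.$$

We also use, for probability vectors $q,q'$,

$$|(q-q')\cdot h|\le\tfrac12\|q-q'\|_1\operatorname{sp}(h).\tag{7}$$

This follows by subtracting $(\max h+\min h)/2$ from $h$.

## A Span and gain: proof of Lemma 1

Under any policy, $h(s_i)+\sum_{j<i}(r(s_j,a_j)-c)$ is a supermartingale with bounded increments. Taking expectations, dividing by $i$ and letting $i\to\infty$ gives $\rho^*\le c$. In particular $c\ge0$.

Now start at a minimizer of $h$, and follow a policy that reaches a maximizer in expected time at most $D$. Optional stopping and $r\ge0$ give $\max h-cD\le\min h$. □

## B Concentration: proof of Lemma 2

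For an unvisited pair the inequalities are automatic. Indeed $b_t\ge1$, and either $S=1$ or $\beta_t\ge2$.

Fix a pair and $1\le n\le T$. Index its centered observations by visit number, using zero for visits that do not occur. These are martingale differences, because the learner decides to visit before it sees the outcome.

After $n$ visits, the reward inequality fails with probability at most $2e^{-4\ell}\le e^{-\ell}$. For the transitions, write

$$\|\widehat p-\bar p\|_1=2\max_{U}\big(\widehat p(U)-\bar p(U)\big),$$

where $U$ ranges over sets of states. For each $U$, apply Azuma–Hoeffding with $c=1$ and $u=\sqrt{S\ell n/2}$. The transition inequality then fails with probability at most $2^Se^{-S\ell}\le2e^{-\ell}$.

Summing over pairs and $n$ gives $3SATe^{-\ell}=3\delta/4$. □

## C Counting: proof of Lemma 3

An episode of one step satisfies (5). If a longer episode runs from $\tau$ to $t$, the test did not fire at $t-1$. So for every pair,

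$$N_{t+1}\le N_{t-1}+2\le2N_\tau^++1\le3N_\tau^+ .$$

The first inequality of the lemma follows from $N^+_\tau\le\tau$. By (5), the $j$th visit to a pair occurs in an episode with $N_\tau^+\ge j/3$. By Cauchy–Schwarz, the middle sum is therefore at most

$$\sum_{s,a}\sum_{j=1}^{N_{T+1}(s,a)}\sqrt{3/j}\le2\sqrt3\sum_{s,a}\sqrt{N_{T+1}(s,a)}\le2\sqrt{3SAT}.$$

Finally, an episode ended by the doubling test at least doubles some $N^+(s,a)$. This can happen at most $\log_2T$ times per pair. □

## D Full regret proof

### D.1 Proof of Lemma 4

**Step 1: one Bellman inequality.** By Lemma 2 and (3), $\bar p_\tau\in\mathcal P$ for every pair. The upper bound in (4) therefore gives $\tilde r+\bar p_\tau\cdot h\le h(s)+g$. By (2) and (7), for every $(s,a)$,

$$\tilde r(s,a)+p_t(\cdot|s,a)\cdot h\le h(s)+g+\tfrac12B_p\operatorname{sp}(h).\tag{8}$$

**Step 2: span.** Apply Lemma 1 to the MDP $(\tilde r,p_t)$. Since $DB_p\le1$,

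$$\operatorname{sp}(h)\le Dg+\tfrac12DB_p\operatorname{sp}(h)\le Dg+\tfrac12\operatorname{sp}(h).$$

The lower bound in (4), at a maximizer of $h$, gives $g\le\varepsilon_\tau+\max\tilde r\le2+\sqrt{2\ell}\le4\sqrt\ell$. Hence $\operatorname{sp}(h)\le2Dg\le\Lambda$.

**Step 3: optimism.** By Lemma 2 and (2), $r_t\le\tilde r+B_r$. Substituting this in (8) and applying Lemma 1 to $(r_t,p_t)$ gives

$$\rho_t^*\le g+B_r+\tfrac12\Lambda B_p.\tag{9}$$

**Step 4: the action played.** Let $q\in\mathcal P(s_t,a_t)$ attain $(\mathcal Th)(s_t)$. By (4),

$$g\le\varepsilon_\tau+\tilde r+q\cdot h-h(s_t).$$

Lemma 2, (2) and (3) give $\tilde r\le r_t+B_r+2b_\tau$ and $\|q-p_t\|_1\le2\beta_\tau+x_\tau+B_p$. So by (7),

$$g-r_t\le\varepsilon_\tau+B_r+2b_\tau+\tfrac12\Lambda(2\beta_\tau+x_\tau+B_p)+p_t\cdot h-h(s_t).$$

Combining this with (9) proves the lemma. □

### D.2 Proof of Theorem 1

If $DB_p>1$, the bound exceeds $T$. Assume $DB_p\le1$, and let $h_t$ be the vector $h$ in use at time $t$. The variables

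$$Z_t=\mathbf 1\{\operatorname{sp}(h_t)\le\Lambda\}\,\big(p_t(\cdot|s_t,a_t)\cdot h_t-h_t(s_{t+1})\big)$$

are martingale differences with conditional range at most $\Lambda$. Hence $\sum_tZ_t\le\Lambda\sqrt{T\ell}$, except with probability $e^{-2\ell}\le\delta/4$. Intersect this event with that of Lemma 2, on which all the indicators equal one.

The bracket in Lemma 4 is $Z_t+h_t(s_{t+1})-h_t(s_t)$. Telescoping within each episode bounds its sum by $\Lambda(\sqrt{T\ell}+M)$.

Since $\varepsilon_\tau\le b_\tau\le\beta_\tau$ and $\Lambda\ge8$, we have $\varepsilon_\tau+2b_\tau+\Lambda\beta_\tau\le\frac{11}8\Lambda\beta_\tau$. By Lemma 3,

$$\sum_t\beta_{\tau(m(t))}(s_t,a_t)\le5S\sqrt{AT\ell},\tag{10}$$

so these terms contribute at most $7\Lambda S\sqrt{AT\ell}$.

The remaining terms of Lemma 4 sum to $2TB_r+\Lambda TB_p+\frac12\Lambda\sum_tx_{\tau(m(t))}(s_t,a_t)$. Adding the three contributions proves the theorem. □

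### D.3 Proof of Corollary 1

(a) If $T<A$, the regret is at most $T\le\sqrt{AT}$. Otherwise, Lemma 3 gives

$$M\le SA\log_2T+\sqrt T+1=\widetilde{\mathcal O}(S\sqrt{AT}).$$

Since $x_\tau\le6\beta_\tau$, (10) bounds the total excess width by $30S\sqrt{AT\ell}$. Now apply Theorem 1.

(b) Without caps, $T\le ML_{\max}\le(SA\log_2T+1)L_{\max}$. Substitute this in the drift terms of (a).

(c) Run each block with its own length as the horizon and with confidence parameter $\delta/T$. Apply (a) conditionally on the block's initial state, and take a union bound. There are at most $2T/L$ blocks, and their budgets sum to at most $B_r$ and $B_p$. □

## E Counterexample: proof of Theorem 2

With one state there is only one transition law, so the factorization, forecast and widening have no effect. Each episode plays a single action that maximizes the index $\widehat r_\tau+b_\tau$. An unvisited action has index at least $\sqrt{2\ell}>1$, and the argument is unchanged if that index is taken to be infinite.

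**Step 1: a stationary instance.** Let action 1 always pay $0$, and let the other $A-1$ *ordinary* actions always pay $1/2$. Every ordinary action has index above $1/2$. Action 1 has index at most $1/2$ once its count reaches $8\ell$, so it is chosen only at counts below $8\ell$. By (5), it is played fewer than $24\ell$ times on every run.

**Step 2: episodes are short.** Note that $T/(A-1)\ge8\ell$. Suppose an ordinary action has count above $T/(A-1)$. Its index is then below $1$. The least-played ordinary action has a smaller count and, whether visited or not, a strictly larger index.

Thus every chosen action, including action 1, has $N_\tau^+\le T/(A-1)$. By (5), on every run,

$$L_{\max}\le\frac{3T}{A-1}\le\frac{6T}A .$$

**Step 3: hiding a change.** Put $J=\lceil48\ell\rceil$, so that $J\le49\ell\le T$. Take $J$ disjoint time intervals of length $\lfloor T/J\rfloor\ge T/(98\ell)$. On every run, action 1 is absent from at least half of them. Hence there is a fixed interval $I$ from which it is absent with probability at least $1/2$, over the algorithm's internal randomness.

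Define a second instance by letting action 1 pay $1$ during $I$, with no other change. Then $B_r\le2$. Run the algorithm on both instances with the same internal randomness.

Whenever the first run avoids action 1 during $I$, the two runs have identical actions, observations and episodes, by induction on time. On that event the second run has $L_{\max}\le6T/A$. It also loses $1/2$ at each step of $I$, and no step has negative regret. Its regret is therefore at least $|I|/2\ge T/(200\ell)$. □

## F Rank-one lower bound: proof of Theorem 3

**Step 1: construction.** Take states $\{0,1\}$, actions $\{-1,+1\}$, initial state $s_1=0$ and rewards $r_t(s,a)=s$. Put $\gamma=1/(8\sqrt n)$. Split time into blocks of length $n$, the last possibly shorter. For signs $\theta_t\in\{-1,+1\}$ that are constant on each block, set

$$p_t(1|s,a)=\tfrac12+\gamma a\theta_t .$$

Then $\rho_t^*=\frac12+\gamma$. For either target state, some action moves there with probability above $1/2$, so the diameter is at most $2$. Assumption 1 holds without shocks, with

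$$v(s,a)=a,\qquad w=(-\tfrac12,\tfrac12),\qquad u(t)=2\gamma(\theta_{t+1}-\theta_t).$$

There are at most $T/n$ sign changes, each contributing $4\gamma$ to $B_p$. Hence $B_p\le T/(2n^{3/2})$.

**Step 2: the sign is hard to identify.** Draw the block signs independently and uniformly. Fix $t$ and the signs of all blocks other than the one containing $t$. Under the two values of $\theta_t$, the laws of the history up to $a_t$ differ in at most $n$ transitions. By the chain rule, their Kullback–Leibler divergence is at most

$$n\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16n\gamma^2=\tfrac14 .$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$. Therefore $\Pr(a_t\ne\theta_t)\ge1/4$.

**Step 3: regret.** Since $s_1=0$, we have $\sum_{t\le T}s_t\le\sum_{t\le T}s_{t+1}$. Thus

$$\mathbb E[\mathrm{DynReg}_T]\ge\sum_{t=1}^T\mathbb E\big[\tfrac12+\gamma-s_{t+1}\big]=2\gamma\sum_{t=1}^T\Pr(a_t\ne\theta_t)\ge\frac{\gamma T}2=\frac T{16\sqrt n}.$$

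Some fixed choice of signs attains at least this average. □

## G Limitations

1. **Weaker conclusion.** Our upper bound is weaker than (1) in its drift terms. Theorems 2 and 3 show that a weakening is unavoidable.
2. **Unrestricted forecasts.** The upper bound covers SVUCRL only when its confidence sets satisfy (3), for example under the safeguard. The counterexample needs no such condition.
3. **Other parameters.** We do not claim optimal dependence on $S$, $A$ or $D$. In particular, we have not shown that the factor $S$ in the drift term of Corollary 1(b) is necessary.
4. **Tuning.** The best restart period depends on $B_r+B_p$.
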